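\documentclass[pra,twocolumn,10pt]{revtex4}
\usepackage{amsmath,amsthm,amssymb,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hD}{\hat\Delta}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}

\begin{document}

\title{Hyperfiniteness and the testing of quantum measurements in an unknown basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose a black box performs a quantum measurement with a fixed number of outcomes and returns the post-measurement state. Which measurements can be recognized up to a change of basis, in the normalized Hilbert-Schmidt metric, with a number of queries that does not depend on the dimension? We answer this question for measurements with Hermitian measurement operators, which include the L\"uders measurement of every POVM. For a class of such measurements, three conditions are equivalent: 1. its members can be certified with dimension-independent query complexity; 2. \emph{all} of its subsets can be tested with dimension-independent query complexity; 3. it is hyperfinite, i.e. at every fixed accuracy its members are close to block-diagonal measurements with blocks of bounded size. The black box itself need not be Hermitian. For non-Hermitian classes, hyperfiniteness is still necessary but is not sufficient. However, conditions 1 and 2 hold for every class of unital measurements whose dynamical entropy vanishes uniformly. Finally, for a suitable constant accuracy and number of outcomes, the worst-case query complexity for L\"uders measurements with blocks of size at most $s$ is $\exp(\tilde\Theta(s^2))$. All our bounds concern queries rather than running time.
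\end{abstract}

\maketitle

\section{Introduction}

Many questions about a measurement device do not refer to any basis. We may want to know whether it is repeatable, whether its operators commute, or whether it probes a spin hidden somewhere inside a large system. Even when a full specification is supplied, the encoding used by the manufacturer may be unknown, so that the device can be checked only up to a unitary transformation. Tomography answers all such questions, but its cost grows with the dimension $D$ of the system.

Wang \cite{Wan12} introduced property testing of quantum measurements as a way around this cost. That work defined a metric for measurements and showed that the stabilizer, local and permutation-invariant measurements can be tested with query complexity independent of $D$. Each of these testers exploits the structure of one class in a known basis, while the general tester of Ref.~\cite{Wan12} applies to finite sets, at a cost that grows with their size. The isomorphism tester for unitaries of Ref.~\cite{HLM17} likewise pays for the number of allowed changes of basis. Other work has treated channels \cite{RAS24} and the value of post-measurement states \cite{LYCE26}; see Ref.~\cite{MdW16} for a survey. These results do not tell us what makes a class of measurements testable at a cost independent of $D$.

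For bounded-degree graphs there is such a principle. Newman and Sohler \cite{NS13} proved that every property of \emph{hyperfinite} graphs is testable. These are the graphs that fall into pieces of bounded size when a small fraction of the edges is deleted. Ref.~\cite{FPS19} gives a partial converse, and Ref.~\cite{BLM20} applies the principle to tuples of permutations. There is a parallel in operator algebras. Building on Connes' theorem \cite{Con76}, Jung \cite{Jun07} showed that a finitely generated tracial von Neumann algebra that admits matrix approximations is hyperfinite if and only if these approximations are asymptotically unique up to conjugation.

Here we show that hyperfiniteness also governs the testing of measurements in an unknown basis. With the number of outcomes fixed, we prove the following.
\begin{enumerate}
\item A class of measurements with Hermitian operators can be certified with dimension-independent query complexity if and only if it is hyperfinite. In that case every subset of it can be tested, and its members can be learned, with such query complexity (theorems \ref{thm:upper}--\ref{thm:main}).
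\item Hyperfiniteness is necessary for all classes (theorem \ref{thm:necessary}). It is not sufficient in general (proposition \ref{prop:example}). But every subset of a class of unital measurements with uniformly vanishing dynamical entropy can be tested (theorem \ref{thm:entropy}).
\item At fixed accuracy, any set of L\"uders measurements with block size $s$ can be tested with $\exp(O(s^2\log s))$ queries. For a suitable constant accuracy and number of outcomes, $\exp(\Omega(s^2))$ queries can be necessary (theorem \ref{thm:blocks}).
\end{enumerate}

Jung's theorem is the closest earlier result, and it is the qualitative reason to expect the first statement. It concerns limits of moments of matrices and their adjoints. A measurement device does not give us these moments: its outcomes are random, the phases of its operators are unobservable, and it cannot be run backwards. Our proofs work in this model and do not use Connes' theorem. We construct an explicit polynomial certificate from block structure at a single accuracy, and we show that for unital measurements of low entropy the forward correlations alone suffice.

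Sec.~II sets up the model. Sec.~III gives the estimation procedure shared by all our testers. Secs.~IV and V prove the two directions of the characterization. Sec.~VI treats zero entropy, Sec.~VII treats bounded block size, and Sec.~VIII lists open problems.

\section{Preliminaries}

\subsection{Measurements and Their Distance}

We write $\tau$ for the trace divided by the dimension. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\tr}$, and $\|A\|_2^2=\tau(A^\dagger A)$. For a tuple, $\|A\|_2^2=\sum_i\|A_i\|_2^2$. The von Neumann entropy $S$ uses natural logarithms.

Fix $k\ge2$. A measurement on $\C^D$ is a tuple $M=(M_1,\dots,M_k)$ with $\sum_iM_i^\dagger M_i=I$, and $\Omega_D$ is the set of these. We call $M$ \emph{unital} if $\sum_iM_iM_i^\dagger=I$, \emph{Hermitian} if all $M_i=M_i^\dagger$, and \emph{L\"uders} if all $M_i\ge0$. Each condition implies the previous one. Every POVM $\{E_i\}$ has the L\"uders measurement $M_i=\sqrt{E_i}$.

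For a tuple $z$ of phases, let $zN=(z_iN_i)_i$. The metric of Ref.~\cite{Wan12} and its basis-independent version are
\begin{align}
\Delta(M,N)&=\tfrac1{\sqrt2}\min_z\|M-zN\|_2,\\
\hD(M,N)&=\min_{U\ \mathrm{unitary}}\Delta(M,UNU^\dagger).
\end{align}
We call $M$ and $N$ \emph{equivalent} if $\hD(M,N)=0$.

A measurement has \emph{block size $s$} if, in some orthonormal basis, its operators are simultaneously block diagonal with blocks of size at most $s$. Different blocks may carry different measurements. A \emph{class} $\cC$ is a set of measurements of arbitrary dimensions. It is \emph{hyperfinite} if for every $\epsilon>0$ there is an $s$ such that each member is $\epsilon$-close to block size $s$, i.e. within $\Delta$-distance $\epsilon$ of a measurement with block size $s$.

\subsection{Testing in an Unknown Basis}

A query applies an unknown $N\in\Omega_D$ to one register, and returns the outcome and the post-measurement state. Algorithms know $D$ and may use ancillas and arbitrary operations between queries. Let $0<\epsilon<1$. An algorithm \emph{$\epsilon$-tests} $\cS\subseteq\Omega_D$ if, with probability at least $2/3$,
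\begin{itemize}
\item it accepts when $N$ is equivalent to some $M\in\cS$;
\item it rejects when $\hD(M,N)>\epsilon$ for all $M\in\cS$.
\end{itemize}
This is ordinary testing of the basis-independent property generated by $\cS$. If $\cS=\{M\}$, we say that the algorithm \emph{$\epsilon$-certifies} $M$.

A class $\cC$ is \emph{certifiable} if for every $\epsilon$ there is a $q$ such that each $M\in\cC$ can be $\epsilon$-certified with $q$ queries. It is \emph{fully testable} if for every $\epsilon$ there is a $q$ such that, for all $D$, every $\cS\subseteq\cC\cap\Omega_D$ can be $\epsilon$-tested with $q$ queries.

\subsection{Useful Tools}

\subsubsection{Three Inequalities}

Let $\rho,\rho'$ be states. We use the Powers-St\o rmer inequality $\|\sqrt\rho-\sqrt{\rho'}\|_F^2\le\|\rho-\rho'\|_{\tr}$. We also use the gentle measurement lemma: if $0\le K\le I$ and $\tr(K^2\rho)\ge1-\eta$, then $\|\rho-K\rho K\|_{\tr}\le2\sqrt\eta$. Finally, if $\rho=X^\dagger X$ and $\rho'=X'^\dagger X'$ for matrices of the same shape, then Uhlmann's theorem and the Fuchs-van de Graaf inequality give a unitary $J$ with
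\begin{equation}
\|X-JX'\|_F^2\le\|\rho-\rho'\|_{\tr}.\label{eq:uhl}
\end{equation}

\subsubsection{The Record State}

Let $\ket\Phi=D^{-1/2}\sum_j\ket j\ket j$ and $\ket{v(A)}=(A\otimes I)\ket\Phi$. For a word $w=w_1\cdots w_\ell$ over $\{1,\dots,k\}$, put $M_w=M_{w_1}\cdots M_{w_\ell}$, with $M_\emptyset=I$. Measuring half of $\ket\Phi$ repeatedly produces the unnormalized states $\ket{v(M_w)}$. Their inner products are
\begin{equation}
g_{u,w}(M)=\tau(M_u^\dagger M_w).
\end{equation}
Since $\sum_{|w|=\ell}M_w^\dagger M_w=I$, the matrix
\begin{equation}
\rho_n(M)=\frac1{n+1}\,[g_{u,w}(M)]_{|u|,|w|\le n}
\end{equation}
is a state. We call it the \emph{record state}, and we put
\begin{equation}
d_n(M,N)=\min_z\|\rho_n(M)-\rho_n(zN)\|_{\tr}.
\end{equation}

\subsubsection{Couplings}

For $m$-tuples $A,B$ of Hermitian contractions on $\C^D$, let
\begin{equation}
H_{A,B}=\sum_{i=1}^m(A_i\otimes I-I\otimes B_i^T)^2.
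\end{equation}
The \emph{cost} of a state $\omega$ on $\C^D\otimes\C^D$ is $\tr(\omega H_{A,B})$. If $\omega=\sum_a\proj{v(T_a)}$, then its marginals are $\sum_aT_aT_a^\dagger/D$ and $(\sum_aT_a^\dagger T_a)^T/D$, and its cost is $\sum_{a,i}\|A_iT_a-T_aB_i\|_2^2$.

We say that $A$ and $B$ are \emph{$\eta$-coupled} if some state of cost at most $\eta$ has both marginals within $\eta$ of $I/D$ in trace norm. The next lemma is a matrix version of Haagerup's theorem on $\delta$-related tuples in II$_1$ factors \cite{Haa85}. We include a proof of the form that we need.

\begin{lemma}\label{lem:round}
For all $m$ and $0<\epsilon<1$ there is $\eta=\eta(m,\epsilon)\in(0,1)$, with $\ln(1/\eta)\le(2m/\epsilon)^{O(1)}$, such that the following holds in every dimension. If $A$ and $B$ are $\eta$-coupled, then $\|A-UBU^\dagger\|_2\le\epsilon$ for some unitary $U$.
\end{lemma}
\begin{proof} See Appendix \ref{apd:round}. \end{proof}

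\section{Estimating the Record State}

All our testers estimate the record state of the black box and look for a member of $\cS$ that matches it. The entries $g_{u,w}$ depend on unobservable phases, so we estimate products in which the phases cancel.

\begin{lemma}\label{lem:record}
For all $n\ge1$ and $0<\xi<1$ there is $q=q(k,n,\xi)$ such that, for every $D$ and $\cS\subseteq\Omega_D$, some $q$-query algorithm behaves as follows with probability at least $2/3$. It either rejects or outputs $M\in\cS$ with $d_n(M,N)\le\xi$, and it does not reject if $N$ is equivalent to a member of $\cS$. If $\cS$ consists of L\"uders measurements, then $(kn/\xi)^{O(n)}$ queries suffice.
\end{lemma}

\begin{proof}
Call two lists $(u^1,\dots,u^m)$ and $(w^1,\dots,w^m)$ of words of length at most $n$ \emph{balanced} if each letter occurs equally often in both. Let $x_1,\dots,x_L$ be the letters of the first list, with each word read from right to left. Define $y_1,\dots,y_L$ from the second list in the same way. With $p_i=g_{i,i}$, define the statistic
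\begin{equation}
\Gamma=\prod_{j=1}^mg_{u^j,w^j}\prod_{t=1}^Lp_{x_t}.\label{eq:stat}
\end{equation}

\begin{algorithm}[H]
\caption{Sampling the statistic $\Gamma$}
\begin{enumerate}
\item Choose a permutation $\pi$ with $y_t=x_{\pi(t)}$. Prepare a control qubit in $\ket+$, together with $m$ work copies and $L$ spare copies of $\ket\Phi$.
\item Make $2L$ queries. Use controlled swaps to direct each one to the first half of a copy, as follows, for $1\le t\le L$.
\begin{enumerate}
\item If the control is $0$, query $t$ acts on work copy $j$, where $x_t$ comes from $u^j$. Query $L+t$ acts on spare copy $\pi(t)$.
\item If the control is $1$, query $t$ acts on spare copy $t$. Query $L+t$ acts on work copy $j$, where $y_t$ comes from $w^j$.
\end{enumerate}
\item If the outcomes are $x_1,\dots,x_L,y_1,\dots,y_L$, measure Pauli $X$ (or $Y$) on the control and output the result. Otherwise output $0$.
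\end{enumerate}
\end{algorithm}

For the outcomes in step 3, the unnormalized state is
\[
\frac{\ket0\bigotimes_j\ket{v(N_{u^j})}+\ket1\bigotimes_j\ket{v(N_{w^j})}}{\sqrt2}\otimes\bigotimes_t\ket{v(N_{x_t})}.
\]
So the output has mean $\mathrm{Re}\,\Gamma$ (or $\mathrm{Im}\,\Gamma$). We also count the outcome probabilities $p_i$ as statistics. Equivalent measurements have the same statistics.

We claim that there are finitely many statistics and a $\zeta>0$, independent of $D$, such that agreement within $\zeta$ implies $d_n\le\xi$. Let $\mathcal K$ be the closure of the set of matrices $[g_{u,w}(M)]_{|u|,|w|\le n}$ over all dimensions. It is compact. On it, $|g_{u,w}|\le\sqrt{p_i}$ whenever $i$ occurs in $u$ or $w$. So two points of $\mathcal K$ with the same statistics agree on every balanced monomial $\prod_jg_{u^j,w^j}$: either we can divide Eq.~(\ref{eq:stat}) by the $p_{x_t}$, or the monomial vanishes. As $\bar g_{u,w}=g_{w,u}$, these monomials span the phase-invariant polynomials in $g$ and $\bar g$. Invariant polynomials separate the orbits of a compact group, so the two points differ only by phases. The claim now follows by compactness of the set of pairs with $d_n\ge\xi$.

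The algorithm estimates these statistics to within $\zeta/2$, using Hoeffding's bound. It outputs any $M\in\cS$ whose statistics are within $\zeta/2$ of the estimates, and it rejects if there is none. This has the stated behavior. The explicit bound for L\"uders measurements is proved in Appendix \ref{apd:luders}.
\end{proof}

\section{Testing the Hyperfinite Measurements}

We now show that a hyperfinite Hermitian measurement is determined by its record state. A block decomposition is not visible in the moments, and the blocks may be arranged quite differently in two nearby measurements. So we first replace it by a coupling with bounded mutual information.

\begin{lemma}\label{lem:rate}
Let $M$ be Hermitian and $\delta$-close to block size $s$, where $0<\delta\le1$. Then there is a state $\omega^*$ with both marginals $I/D$ such that $\tr(\omega^*H_{M,M})\le25\delta^2$ and
\[
2\ln D-S(\omega^*)=O(ks^2\ln(3k/\delta)).
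\]
\end{lemma}

\begin{proof}
Absorb the phases into the nearby block-diagonal measurement and take Hermitian parts. Round each block to a $(\delta/\sqrt k)$-net of the Hermitian contractions in operator norm. This gives a tuple $B$ with $\|M-B\|_2\le(\sqrt2+1)\delta\le5\delta/2$ and at most $K=s(3\sqrt k/\delta)^{ks^2}$ distinct blocks. In a suitable basis,
\[
B_i=\bigoplus_{t}B_i^{(t)}\otimes I\quad\text{on}\quad\bigoplus_t\C^{s_t}\otimes\C^{m_t}.
\]
Let $\lambda_t=s_tm_t/D$ and $\omega^*=\sum_t\lambda_t\omega_t$. Here $\omega_t$ lives on the two copies of the $t$-th summand. It is maximally entangled on the two copies of $\C^{s_t}$ and maximally mixed on the two copies of $\C^{m_t}$. The marginals of $\omega^*$ are $I/D$, and $\tr(\omega^*H_{B,B})=0$. By the triangle inequality, $\tr(\omega^*H_{M,M})^{1/2}\le2\|M-B\|_2\le5\delta$. Finally,
\[
2\ln D-S(\omega^*)=\sum_t\lambda_t\ln\frac{s_t^2}{\lambda_t}\le\ln(Ks^2).\qedhere
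\]
\end{proof}

The next lemma is the main step. It replaces $\omega^*$ by a coupling that is given by a formula of bounded degree. The same formula can then be evaluated on any tuple with similar moments. The formula is found by matrix multiplicative weights \cite{AK16}. The use of this method to approximate a state of high entropy by a simple one goes back to Ref.~\cite{LRS15}.

\begin{lemma}\label{lem:moments}
Let $0<\eta\le1$ and $R\ge1$. There is an integer $2\le r\le\exp(O(R^2k^3/\eta^3))$ with the following property. Let $A,B$ be $k$-tuples of Hermitian contractions on $\C^D$. Suppose a state $\omega^*$ has both marginals $I/D$ and satisfies
\[
\tr(\omega^*H_{A,A})\le\eta/10,\qquad2\ln D-S(\omega^*)\le R.
\]
If $|\tau(A_w)-\tau(B_w)|\le(20k)^{-r}$ for all $|w|\le r$, then $A$ and $B$ are $\eta$-coupled.
\end{lemma}

\begin{proof}
By a polynomial we mean $P(Y)=\sum_wC_w\otimes Y_w$, where the $C_w$ are fixed $D\times D$ matrices and $Y$ ranges over $k$-tuples of Hermitian contractions of any size. It is \emph{bounded by $J$} if $\|P(Y)\|\le J$ for all such $Y$. Appendix \ref{apd:coef} shows that then
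\begin{equation}
\|C_w\|\le5^{\deg P}J\quad\text{for all }w.\label{eq:coef}
\end{equation}
Let $E_1$ and $E_2$ be the normalized partial traces onto the two factors. Thus $E_1P=\sum_w\tau(Y_w)C_w$ and $E_2P=\sum_w\tau(C_w)Y_w$.

Put $\alpha=\eta/(40k)$, $\Lambda=2R/\alpha$ and $J=3e^{2\Lambda}$. The polynomial $H(Y)=\frac1{4k}\sum_i(A_i\otimes I-I\otimes Y_i)^2$ is bounded by $1$. The density $\varrho^*=D^2\omega^*$ satisfies $E_1\varrho^*=E_2\varrho^*=I$ and $\tau(\varrho^*H(A^T))\le\alpha$. By Jackson's theorem, applied to $x/\alpha$ truncated to $[-1,1]$, there is a real polynomial $\phi$ of degree $O(J^2/\alpha^2)$ such that on $[-J,J]$
\begin{equation}
|\phi(x)|\le1,\qquad x\phi(x)\ge|x|-\alpha.\label{eq:phi}
\end{equation}

\emph{The construction.} We define Hermitian-valued polynomials $L_0=0,L_1,\dots$, with $L_t$ bounded by $\alpha t/2$. We will see that every index reached satisfies $t\le4R/\alpha^2$, so $L_t$ is bounded by $\Lambda$. Let
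\[
Z_t=\tau(e^{L_t(A^T)}),\qquad\varrho_t(Y)=e^{L_t(Y)}/Z_t.
\]
Truncating the exponential series at order $O(\Lambda)$ gives a polynomial $P_t$ with $\|P_t(Y)-\varrho_t(Y)\|\le\alpha$ for all $Y$. Both $P_t$ and $X_t=E_2P_t-I$ are bounded by $J$. Consider three functions of $Y$:
\[
a=\tau(P_tH),\quad b=\tau|E_1P_t-I|,\quad c=\tau(X_t\phi(X_t)).
\]
If all three are at most $3\alpha$ at $Y=A^T$, we stop. Otherwise, according to which one is too large, we let $F$ be
\[
-H,\quad-\mathrm{sgn}(E_1P_t(A^T)-I)\otimes I,\quad\text{or}\quad-I\otimes\phi(X_t),
\]
and we set $L_{t+1}=L_t+\alpha F/2$. In each case $F$ is a polynomial bounded by $1$. At $Y=A^T$ it satisfies $\tau(F(\varrho^*-P_t))\ge2\alpha$, and hence $\tau(F(\varrho^*-\varrho_t))\ge\alpha$.

\emph{Termination.} Evaluate everything at $Y=A^T$. The relative entropy
\[
\mathcal D_t=\tau(\varrho^*\ln\varrho^*)-\tau(\varrho^*L_t)+\ln Z_t
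\]
is non-negative, and $\mathcal D_0\le R$. By the Golden-Thompson inequality,
\[
Z_{t+1}/Z_t\le\tau(\varrho_te^{\alpha F/2})\le1+\tfrac\alpha2\tau(\varrho_tF)+\tfrac{\alpha^2}4.
\]
So $\mathcal D_{t+1}\le\mathcal D_t-\alpha^2/4$. By induction, every index reached is at most $4R/\alpha^2$, and the construction stops.

Each step multiplies $\max\{2,\deg L_t\}$ by at most $e^{O(\Lambda)}$. Hence at the final step $P_t$, $P_tH$ and $X_t\phi(X_t)$ have degree at most some $r=\exp(O(R^2/\alpha^3))$ that depends only on $R$ and $\alpha$. We may assume $2^r\ge J/\alpha$.

\emph{Substitution.} Now replace $A^T$ by $B^T$. Transposition only reverses the words in the moments. There are at most $(2k)^r$ words, so by Eq.~(\ref{eq:coef}) each of $a,b,c$ changes by at most $(2k)^r5^rJ(20k)^{-r}\le\alpha$. Using Eq.~(\ref{eq:phi}), the positive operator $\varrho=\varrho_t(B^T)$ therefore satisfies
\begin{gather*}
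\tau(\varrho H(B^T))\le5\alpha,\\
\tau|E_1\varrho-I|\le5\alpha,\qquad\tau|E_2\varrho-I|\le6\alpha.
\end{gather*}
In particular, $|\tau(\varrho)-1|\le5\alpha$. The state $\varrho/\tr\varrho$ has marginals within $11\alpha\le\eta$ of $I/D$. Its cost is at most $20k\alpha/(1-5\alpha)\le\eta$.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $k$ and $\epsilon$ there is $\delta>0$ such that, for every $s$, there is a $q$ with the following property. For every $D$, any set $\cS\subseteq\Omega_D$ of Hermitian measurements that are $\delta$-close to block size $s$ can be $\epsilon$-tested with $q$ queries. If $\cS$ consists of L\"uders measurements, then $\exp\exp(O_{k,\epsilon}(s^4))$ queries suffice.
\end{theorem}

\begin{proof}
Let $\eta=\eta(k,\epsilon/2)$ and $\delta=\sqrt{\eta/250}$. By lemma \ref{lem:rate}, lemma \ref{lem:moments} applies to each $A=M\in\cS$, with $R=O_{k,\epsilon}(s^2)$ and $r\le\exp(O_{k,\epsilon}(s^4))$. Let
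\[
\gamma=\frac{\epsilon\,(20k)^{-r}}{2\sqrt k\,(r+1)}.
\]
We run the algorithm of lemma \ref{lem:record} with $n=r$ and $\xi=\gamma^2/(r+1)$, and accept unless it rejects. In the L\"uders case it makes $\exp(O_{k,\epsilon}(r^2))$ queries.

For correctness, it remains to show that $M\in\cS$ and $d_r(M,N)\le\xi$ imply $\hD(M,N)\le\epsilon$. After absorbing phases into $N$, the entries $g_{u,w}$ of $M$ and $N$ differ by at most $\gamma^2$. The quantity
\[
\|N_i-N_i^\dagger\|_2^2=2g_{i,i}(N)-2\,\mathrm{Re}\,g_{\emptyset,ii}(N)
\]
vanishes when $N$ is replaced by $M$, so it is at most $4\gamma^2$. Hence the Hermitian contractions $B_i=(N_i+N_i^\dagger)/2$ satisfy $\|B_i-N_i\|_2\le\gamma$. For $|w|\le r$ we get
\[
|\tau(B_w)-\tau(M_w)|\le r\gamma+\gamma^2\le(20k)^{-r}.
\]
By lemmas \ref{lem:moments} and \ref{lem:round}, $\|M-UBU^\dagger\|_2\le\epsilon/2$ for some unitary $U$. Therefore $\hD(M,N)\le\epsilon/2+\sqrt k\gamma\le\epsilon$.
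\end{proof}

This algorithm also learns. If $N$ is equivalent to a member of $\cS$, then with probability at least $2/3$ it outputs some $M$ with $\hD(M,N)\le\epsilon$.

\section{The Necessity of Hyperfiniteness}

The converse holds for all measurements. As in Refs.~\cite{Jun07,FPS19}, the idea is to imitate a large object by many copies of a small one. Here the imitation must deceive every quantum algorithm, uniformly in $D$.

\begin{theorem}\label{thm:necessary}
For all $k$ and $q$ there is an $s$ such that every measurement that can be $\epsilon$-certified with $q$ queries is $\epsilon$-close to block size $s$.
\end{theorem}

\begin{proof}
Let $\mu(N)$ be the vector of normalized traces of all words of length at most $2q$ in the $N_i$ and $N_i^\dagger$. Let $\mathcal M$ be the closure of the set of all $\mu(N)$, over all dimensions. It is compact. The restrictions to $\mathcal M$ of the polynomials of degree at most $2q$ form a finite-dimensional space of Lipschitz functions. So there is $\Lambda=\Lambda(k,q)\ge1$ such that every such $f$ satisfies
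\begin{equation}
|f(x)-f(y)|\le\Lambda\|x-y\|_\infty\sup_{\mathcal M}|f|\label{eq:lip}
\end{equation}
for all $x,y\in\mathcal M$.

Let $\zeta=1/(60\Lambda)$. Choose a finite $\zeta$-net of $\mathcal M$ consisting of vectors $\mu(N)$. Let $s_0$ be the largest dimension used, and put $s=\lceil s_0/\zeta\rceil$. If $D\le s$ there is nothing to prove. Otherwise, we can fill $\C^D$ with copies of a net element and fewer than $s_0$ one-dimensional blocks. Thus every point of $\mathcal M$ is within $3\zeta$ of $\mu(N)$ for some $N\in\Omega_D$ with block size $s$.

Suppose an algorithm $\epsilon$-certifies $M\in\Omega_D$ with $q$ queries. Its acceptance probability on $N$ is a polynomial of degree at most $2q$ in the entries of the $N_i$ and $N_i^\dagger$. Average it over Haar-random conjugations of $N$. By the first fundamental theorem of matrix invariants \cite{Pro76}, the average equals $f(\mu(N))$ for a polynomial $f$ of degree at most $2q$.

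The polynomial $f$ may depend on $D$, but $|f|\le1$ on $\mu(\Omega_D)$. Eq.~(\ref{eq:lip}) then gives $\sup_{\mathcal M}|f|\le1+3\zeta\Lambda\sup_{\mathcal M}|f|$, so $\sup_{\mathcal M}|f|\le2$. Choose $N\in\Omega_D$ with block size $s$ and $\|\mu(N)-\mu(M)\|_\infty\le3\zeta$. Then
\[
f(\mu(N))\ge2/3-6\zeta\Lambda>1/3.
\]
So some conjugate of $N$ is accepted with probability above $1/3$. This forces $\hD(M,N)\le\epsilon$.
\end{proof}

We arrive at our main result.

\begin{theorem}\label{thm:main}
For a class $\cC$ of Hermitian measurements with $k$ outcomes, the following are equivalent: (1) $\cC$ is certifiable; (2) $\cC$ is fully testable; (3) $\cC$ is hyperfinite.
\end{theorem}

\begin{proof}
Theorem \ref{thm:upper} gives (3)$\Rightarrow$(2). The implication (2)$\Rightarrow$(1) is the case $|\cS|=1$. Theorem \ref{thm:necessary} gives (1)$\Rightarrow$(3).
\end{proof}

\section{Testing the Measurements of Zero Entropy}

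For a non-Hermitian measurement, the record state does not contain traces such as $\tau(M_1^\dagger M_2M_2^\dagger M_1)$. These are out-of-time-order correlators, which can be hard to obtain without time reversal \cite{CSM22}. We show that they are not needed when the measurement is unital and produces little entropy.

Let $h_n(M)$ be the entropy of the state $[g_{u,w}(M)]_{|u|=|w|=n}$. Its growth rate is a dynamical entropy in the sense of Alicki and Fannes \cite{AF94}. The passage from zero entropy to an almost invariant state is familiar for random walks on groups \cite{KV83}, and Das and Peterson \cite{DP22} developed the corresponding entropy theory for II$_1$ factors. The additional point below is that the record state transfers this almost invariance to an arbitrary device.

\begin{lemma}\label{lem:entropy}
Let $\eta=\eta(2k,\epsilon)$. Let $M,N\in\Omega_D$ with $M$ unital. Suppose that, for some $n\ge2$,
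\[
h_n(M)+\ln n+3\le\frac{\eta n}8,\qquad d_n(M,N)\le\Big(\frac\eta{72k}\Big)^2.
\]
Then $\hD(M,N)\le\epsilon$.
\end{lemma}

\begin{proof}
Put $\xi=(\eta/72k)^2$ and absorb the optimal phases into $N$. Let $R_i=I\otimes M_i^T$ and $R_i'=I\otimes N_i^T$, so that $R_i\ket{v(A)}=\ket{v(AM_i)}$. Completeness gives $\sum_iR_iR_i^\dagger=\sum_iR_i'R_i'^\dagger=I$, and unitality gives $\sum_iR_i^\dagger R_i=I$. Define
\[
\sigma_\ell=\sum_{|w|=\ell}\proj{v(M_w)},\qquad\sigma=\frac1n\sum_{\ell=0}^{n-1}\sigma_\ell,
\]
and define $\sigma'$ from $N$ in the same way. Both $\sigma$ and $\sigma'$ have second marginal $I/D$. Let $W=\sqrt\sigma$.

\emph{Step 1: $W$ almost commutes with the $R_i$.} Let $\sigma^+=\sum_iR_i\sigma R_i^\dagger=\frac1n\sum_{\ell=1}^n\sigma_\ell$. The states $\sigma$ and $\sigma^+$ share a component of weight $1-1/n$, and $S(\sigma_n)=h_n(M)$. The usual bounds on the entropy of a mixture give
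\[
S(\sigma^+)-S(\sigma)\le(h_n(M)+1+\ln n)/n.
\]
Let $\sigma$ have eigenpairs $(\lambda_a,\ket a)$ and $\sigma^+$ have eigenpairs $(\nu_b,\ket b)$. The matrix $t_{ab}=\sum_i|\bra bR_i\ket a|^2$ is doubly stochastic, and $\nu_b=\sum_at_{ab}\lambda_a$. Bounding the squared Hellinger distance by the relative entropy,
\begin{align*}
\sum_i\|R_iW-\sqrt{\sigma^+}R_i\|_F^2&=\sum_{a,b}t_{ab}(\sqrt{\lambda_a}-\sqrt{\nu_b})^2\\
&\le\sum_{a,b}t_{ab}\lambda_a\ln\frac{\lambda_a}{\nu_b}\\
&=S(\sigma^+)-S(\sigma).
\end{align*}
Also $\sum_i\|(\sqrt{\sigma^+}-W)R_i\|_F^2\le\|\sigma^+-\sigma\|_{\tr}\le2/n$. Hence
\begin{equation}
\sum_i\|[R_i,W]\|_F^2\le\frac{2(h_n(M)+\ln n+3)}n\le\frac\eta4.\label{eq:comm}
\end{equation}

\emph{Step 2: transfer to $N$.} By Eq.~(\ref{eq:uhl}) there is a unitary $J$ on $\C^D\otimes\C^D$ such that the vectors $e_w=\ket{v(M_w)}-J\ket{v(N_w)}$ satisfy $\sum_{|w|\le n}\|e_w\|^2\le2n\xi$. Let $\tilde R_i=JR_i'J^\dagger$. Then $(R_i-\tilde R_i)\ket{v(M_w)}=e_{wi}-\tilde R_ie_w$. It follows that
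\begin{equation}
\|(R_i-\tilde R_i)W\|_F\le3\sqrt\xi,\quad\|\sigma-J\sigma'J^\dagger\|_{\tr}\le3\sqrt\xi.\label{eq:transfer}
\end{equation}
Since $\sum_i\tilde R_i\tilde R_i^\dagger=I$, the sum $\sum_i\|[\tilde R_i,W]\|_F^2$ equals
\[
1+\sum_i\Big(\tr(W\tilde R_i^\dagger\tilde R_iW)-2\tr(W\tilde R_i^\dagger W\tilde R_i)\Big).
\]
The same identity holds for the $R_i$. By cyclicity, each occurrence of $\tilde R_i$ here is part of a factor $\tilde R_iW$ or its adjoint. So we can replace the occurrences by $R_i$ one at a time, changing a trace by at most $3\sqrt\xi$ each time. This gives
\begin{equation}
\sum_i\|[\tilde R_i,W]\|_F^2\le\eta/4+18k\sqrt\xi.\label{eq:comm2}
\end{equation}

\emph{Step 3: the coupling.} Let $T=WJ$. Then
\begin{align*}
\|R_iT-TR_i'\|_F&=\|(R_i-\tilde R_i)W+[\tilde R_i,W]\|_F,\\
\|R_i^\dagger T-TR_i'^\dagger\|_F&=\|(R_i-\tilde R_i)W-[R_i,W]\|_F.
\end{align*}
By Eqs.~(\ref{eq:comm})--(\ref{eq:comm2}), half the sum of the squares of these $2k$ numbers is at most $\eta/2+36k\sqrt\xi=\eta$. For computational basis vectors $\ket x,\ket y$, define
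\[
T_{xy}=\sqrt D\,(\bra x\otimes I)T(\ket y\otimes I),
\]
and let $\omega=\sum_{x,y}\proj{v(T_{xy})}$. The first marginal of $\omega$ is $\tr_1(TT^\dagger)=\tr_1\sigma=I/D$. The second is the transpose of $\tr_1(J^\dagger\sigma J)$, which is within $3\sqrt\xi$ of $I/D$ by Eq.~(\ref{eq:transfer}).

Let $A$ and $B$ be the $2k$-tuples of Hermitian real and imaginary parts of the $M_i^T$ and $N_i^T$. By the parallelogram law, the cost of $\omega$ for $A,B$ is the half-sum just bounded. So $A$ and $B$ are $\eta$-coupled. Lemma \ref{lem:round} gives $\|M^T-UN^TU^\dagger\|_2\le\epsilon$ for some unitary $U$, and transposing finishes the proof.
\end{proof}

\begin{theorem}\label{thm:entropy}
Let $\cC$ be a class of unital measurements with $k$ outcomes such that $\sup_{M\in\cC}h_n(M)=o(n)$. Then $\cC$ is fully testable, and hence hyperfinite.
\end{theorem}

\begin{proof}
Given $\epsilon$, one value of $n$ satisfies the entropy condition of lemma \ref{lem:entropy} for all $M\in\cC$. Apply lemma \ref{lem:record} with this $n$ and $\xi=(\eta/72k)^2$. Hyperfiniteness follows from theorem \ref{thm:necessary}.
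\end{proof}

The hypothesis is often easy to check, because
\begin{equation}
h_n(M)\le\ln\dim\mathrm{span}\{M_w:|w|=n\}.\label{eq:span}
\end{equation}
For example, suppose the $M_i$ are polynomials of bounded degree in the components of a spin, or in the clock and shift operators and their inverses. The commutation relations then give $h_n=O(\log n)$, uniformly in $D$. So the unital measurements of these forms are fully testable. They include irreducible measurements of every dimension, such as $(J_x,J_y,J_z)/\sqrt{j(j+1)}$.

The next example shows that we cannot delete ``Hermitian'' from theorem \ref{thm:main} or ``unital'' from theorem \ref{thm:entropy}.

\begin{proposition}\label{prop:example}
There is a three-outcome measurement $M$ on $\C^3$ such that $0.09$-certifying $M\otimes I_m$ requires $\Omega(\sqrt m)$ queries. These measurements have block size $3$ and $h_n\le\ln9$.
\end{proposition}

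\begin{proof}
Write $\C^{3m}=\C^m\oplus\C^{2m}$, and let $\Pi$ project onto the second summand. For isometries $V_1,V_2$ from the first summand to the second, let $N=(V_1/\sqrt2,V_2/\sqrt2,\Pi)$.

If $(V_1\ V_2)$ is a Haar-random unitary, then $N$ is equivalent to $M\otimes I_m$ for a fixed $M$, and $N_1^\dagger N_2=0$. If $V_1$ and $V_2$ are independent and Haar-random, then $\|N_1^\dagger N_2\|_2^2$ concentrates around its mean $1/24$. Since $\|N_1^\dagger N_2\|_2\le2\hD(M\otimes I_m,N)$, this distance is then at least $0.1$ with probability $1-o(1)$.

The acceptance probability of a $q$-query algorithm is a sum of terms $|f|^2$. Each $f$ is a polynomial of degree at most $q$ in the entries of $V_1,V_2$, without their conjugates. For a $b\times b$ matrix, compare the Haar measure with independent complex Gaussian entries of variance $1/b$. Such polynomials split into components indexed by Young diagrams $\lambda$, which are orthogonal for both measures. On each component, the Gaussian mean of $|f|^2$ is $\prod_{(i,j)\in\lambda}(1+(j-i)/b)$ times the Haar mean \cite{FK90}.

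We apply this with $b=2m$, once in the first case and twice in the second. For $q^2\le m$, both average acceptance probabilities are within a factor $1+O(q^2/m)$ of the same Gaussian average. Hence $q=\Omega(\sqrt m)$. The entropy bound follows from Eq.~(\ref{eq:span}).
\end{proof}

\section{Testing the Measurements of Bounded Block Size}

When the block structure is exact, we can determine the query complexity up to a logarithmic factor in the exponent.

\begin{theorem}\label{thm:blocks}
(1) For $s\ge2$ and every $D$, any set $\cS\subseteq\Omega_D$ of L\"uders measurements with block size $s$ can be $\epsilon$-tested with $\exp(O_{k,\epsilon}(s^2\log s))$ queries.

(2) There are absolute constants $k$ and $\epsilon$ such that, for all large $s$, $\epsilon$-certifying some L\"uders measurement with block size $s$ requires $\exp(\Omega(s^2))$ queries.
\end{theorem}

\begin{proof}
(1) A word of length $n$ in $k$ generic $s\times s$ matrices is a matrix of polynomials of degree $n$ in $ks^2$ variables. So these words span a space of dimension at most $s^2\binom{n+ks^2}{n}$. Every linear relation among them holds for smaller matrices and for direct sums. By Eq.~(\ref{eq:span}),
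\[
h_n(M)\le2\ln s+ks^2\ln\big(e(1+n/(ks^2))\big).
\]
Hence the entropy condition of lemma \ref{lem:entropy} holds for $n=Cks^2$, where $C$ depends only on $k$ and $\epsilon$. Now apply lemma \ref{lem:record}.

(2) We use Pisier's packing of quantum expanders (Theorem 1.3 of Ref.~\cite{Pis14}). It gives constants $\ell$ and $c>0$ with the following property. For every $s$ there are $T\ge e^{cs^2}$ tuples $u^{(1)},\dots,u^{(T)}$, each consisting of $\ell$ unitaries on $\C^s$, such that
\begin{equation}
\Big\|\sum_{j=1}^\ell u_j^{(t)}Xu_j^{(t')\dagger}\Big\|_F\le\frac\ell2\|X\|_F\label{eq:pisier}
\end{equation}
whenever $t\ne t'$ or $\tr X=0$. We discard one tuple if necessary to make $T$ even.

For any $\ell$-tuple $u$ of unitaries, let $A_1,\dots,A_{2\ell}$ be their Hermitian real and imaginary parts. Let $M(u)$ be the L\"uders measurement with the $k=4\ell$ operators $M_{a,\pm}=\sqrt{(I\pm A_a)/(4\ell)}$. We have $A_a=4\ell M_{a,+}^2-I$, and the optimal phases between positive operators are $1$. Therefore
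\begin{equation}
\|u-u'\|_2\le12\ell\,\Delta(M(u),M(u')).\label{eq:uM}
\end{equation}

For a function $f$ from $\{1,\dots,T\}$ to itself, let $u^f=\bigoplus_xu^{(f(x))}$. Our target is $M(u^{\mathrm{id}})$, on a space of dimension $D=sT$. If $f$ is one-to-one, then $M(u^f)$ is equivalent to the target.

Suppose $f$ is two-to-one, and let $U$ be a unitary with $s\times s$ blocks $U_{tx}$. For each $t$ we have $\sum_x\|U_{tx}\|_F^2=s$. Half of the values $t$ lie outside the image of $f$, and Eq.~(\ref{eq:pisier}) applies to all of their blocks. Hence
\[
\mathrm{Re}\sum_{t,x,j}\tr\big(U_{tx}^\dagger u_j^{(t)}U_{tx}u_j^{(f(x))\dagger}\big)\le\frac34\ell D.
\]
This says that $\|u^{\mathrm{id}}-Uu^fU^\dagger\|_2^2\ge\ell/2$. By Eq.~(\ref{eq:uM}), $\hD(M(u^{\mathrm{id}}),M(u^f))>\epsilon$ for $\epsilon=1/(17\sqrt\ell)$.

A query to $M(u^f)$ can be simulated with two quantum queries to $f$: compute $f(x)$, apply the corresponding measurement, and uncompute $f(x)$. Distinguishing one-to-one from two-to-one functions takes $\Omega(T^{1/3})$ quantum queries \cite{AS04}, even when the range has size $T$ \cite{Kut05,Amb05}. This proves the bound.
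\end{proof}

The same construction shows that non-hyperfinite classes exist. Consider the measurements $M(u^{(1)})$ on $\C^s$ as $s\to\infty$. If they were hyperfinite, we could assign signs to the blocks and obtain a nearly traceless unitary that almost commutes with all $u_j^{(1)}$. This would contradict Eq.~(\ref{eq:pisier}) with $t=t'$. By theorem \ref{thm:necessary}, this class is not certifiable.

\section{Conclusion}

For Hermitian measurements with a fixed number of outcomes, we have found exactly which classes can be certified in an unknown basis at a cost independent of the dimension. They are the hyperfinite classes, and every basis-independent property within such a class is testable. For unital measurements, uniformly vanishing entropy is sufficient. For L\"uders measurements with block size $s$, the worst-case cost is $\exp(\tilde\Theta(s^2))$ for suitable constants $k$ and $\epsilon$.

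Several questions remain open.

First, theorem \ref{thm:upper} is doubly exponential when the block structure is only approximate, while our lower bound is singly exponential. We do not know which is closer to the truth. Our dependence on $\epsilon$ is also large, and we have not bounded the time needed to search $\cS$ for a match.

Second, two of our bounds come from compactness and are not explicit: the query complexity for non-L\"uders measurements, and the block size in theorem \ref{thm:necessary}. We do not know whether the latter can be bounded by a computable function of $k$ and $q$.

Third, we have no characterization for general measurements. Proposition \ref{prop:example} shows that it must involve more than hyperfiniteness.

\appendix

\section{Proof of Lemma \ref{lem:round}}\label{apd:round}

Write $[V]=(\sum_i\|A_iV-VB_i\|_2^2)^{1/2}$. Let $\beta=\epsilon^2/(16m)$ and assume $\eta\le\beta/4$.

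Let $\omega$ be the given state, with marginals $\omega_1,\omega_2$. Put $K_j=\min\{1,(D\omega_j)^{-1/2}\}$ and $K=K_1\otimes K_2$. Then $K\omega K$ has both marginals at most $I/D$ and trace at least $1-\eta$. By the gentle measurement lemma and $\|H_{A,B}\|\le4m$, its cost is at most $\gamma^2:=9m\sqrt\eta$. So we obtain matrices $T_a$ with
\begin{gather*}
\sum_aT_a^\dagger T_a\le I,\qquad\sum_aT_aT_a^\dagger\le I,\\
\sum_a\|T_a\|_2^2\ge1-\eta,\qquad\sum_a[T_a]^2\le\gamma^2.
\end{gather*}

We claim that for every contraction $V$ with $\|V\|_2^2\le1-\beta$ there is a contraction $V'$ with
\begin{equation}
\|V'\|_2^2\ge\|V\|_2^2+\beta^{C},\quad[V']\le\beta^{-C}([V]+\gamma),\label{eq:aug}
\end{equation}
where $C$ is an absolute constant. Assume this and start from $V=0$. We reach a contraction with $\|V\|_2^2>1-\beta$ and $[V]\le\exp(\beta^{-O(1)})\gamma$. Write $V=U|V|$ with $U$ unitary. Then $\|U-V\|_2^2\le\beta$, so $[U]\le[V]+\epsilon/2$. A suitable $\eta=\exp(-\beta^{-O(1)})$ gives $[U]\le\epsilon$, as required.

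To prove the claim, we look for an analogue of an augmenting path in a matching. Let $P=I-V^\dagger V$ and $Q=I-VV^\dagger$. Define $\mathcal T(X)=\sum_aT_aXT_a^\dagger$, $\Psi(X)=V^\dagger\mathcal T(X)V$ and $X_\ell=\Psi^\ell(P)$. Let $L=\lceil4/\beta\rceil$. Since $P\le I-\Psi(I)$, we have $\sum_{\ell<L}X_\ell\le I$. Moreover,
\[
\tau(X_\ell-X_{\ell+1})=\tau\Big(X_\ell\big(I-\sum_aT_a^\dagger T_a\big)\Big)+\tau(Q\mathcal T(X_\ell)).
\]
So $\tau(X_\ell)$ is non-increasing, and $\tau(X_L)\le1/L$. Summing over $\ell<L$ gives
\[
\sum_{\ell<L}\tau(Q\mathcal T(X_\ell))\ge\beta-1/L-\eta\ge\beta/2.
\]
Fix $\ell<L$ with $\tau(Q\mathcal T(X_\ell))\ge\beta^2/10$.

For $b=(a_0,\dots,a_\ell)$, let $C_b=T_{a_0}V^\dagger T_{a_1}\cdots V^\dagger T_{a_\ell}$. Both $\sum_bC_b^\dagger C_b$ and $\sum_bC_bC_b^\dagger$ are at most $I$, and the same holds for partial products. So the Leibniz rule gives $\sum_b[C_b]^2\le L^2([V]+\gamma)^2$. Let $G=\sum_bg_bC_b$, with independent standard complex Gaussians $g_b$. Then
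\begin{gather*}
\E\|G\|_2^2\le1,\qquad\E\,\tau(|G|^4)\le2,\\
\E[G]^2\le L^2([V]+\gamma)^2,\quad\E\|Q^{1/2}GP^{1/2}\|_2^2\ge\frac{\beta^2}{10}.
\end{gather*}

Let $G'$ be $G$ with its singular values truncated at $\lambda=4/\beta$. Since $(x-\lambda)_+\le x^2/(4\lambda)$, we have $\E\|G-G'\|_2^2\le\beta^2/128$. Thus $\E\|Q^{1/2}G'P^{1/2}\|_2^2\ge\beta^2/25$, and Cauchy-Schwarz gives $\E\|QG'P\|_2^2\ge\beta^4/625$.

Also $[G']\le[G]$. Indeed, truncation applies a $1$-Lipschitz function to the Hermitian matrix $\left(\begin{smallmatrix}0&G\\G^\dagger&0\end{smallmatrix}\right)$. In an eigenbasis of this matrix, no entry of its commutator with $A_i\oplus B_i$ grows in modulus.

As $\|G'\|\le\lambda$, the event $\|QG'P\|_2^2\ge\beta^4/1250$ has probability at least $\beta^4/(1250\lambda^2)$. By Markov's inequality, it contains a point at which $[G']\le\beta^{-O(1)}([V]+\gamma)$. Fix this $G'$ and let
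\[
V'=V\pm QG'P/(2\lambda),
\]
with the sign that makes the cross term in $\|V'\|_2^2$ non-negative. The Leibniz rule gives $[V']\le3[V]+[G']$, so Eq.~(\ref{eq:aug}) holds. Finally, $1+x\ge(1-x^2)/2$ and $\|Q^{1/2}G'P^{1/2}\|\le\lambda$ give
\[
\begin{pmatrix}I&V\\V^\dagger&I\end{pmatrix}\ge\frac12\begin{pmatrix}Q&0\\0&P\end{pmatrix}\ge\mp\frac1{2\lambda}\begin{pmatrix}0&QG'P\\PG'^\dagger Q&0\end{pmatrix}.
\]
Hence $V'$ is a contraction.

\section{The L\"uders Case of Lemma \ref{lem:record}}\label{apd:luders}

Let $t_i=g_{\emptyset,i}$. We use the statistics $p_i$ and, for $|u|,|w|\le n$,
\[
\Gamma_{u,w}=g_{u,w}\prod_{a\in u}t_ap_a\prod_{b\in w}\bar t_bp_b,
\]
where letters are counted with multiplicity. These have the form of Eq.~(\ref{eq:stat}). Suppose they agree within $\zeta$ for a L\"uders measurement $M$ and an arbitrary $N$.

Choose the phases of $N$ so that all $t_i(N)\ge0$, and put $c_i=t_ip_i$. Then $\Gamma_{u,w}=g_{u,w}\prod_{a\in uw}c_a$ and $c_i^2=p_i\Gamma_{\emptyset,i}$. Since $0\le M_i\le I$, we have $t_i(M)\ge p_i(M)$.

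Let $\theta=\xi^2/(36nk)$, and call $i$ frequent if $p_i(M)\ge\theta$. For frequent $i$ we get $c_i(M)\ge\theta^2$ and $|c_i(M)-c_i(N)|\le2\zeta/\theta^2$. So, for words made of frequent letters,
\[
|g_{u,w}(M)-g_{u,w}(N)|\le5n\zeta\theta^{-4n-2}.
\]
Let $\Pi$ project onto these words, of which there are at most $k^{n+1}$. Taking $\zeta=\theta^{4n+3}/(5k^{2n+2})$ gives $\|\Pi(\rho_n(M)-\rho_n(N))\Pi\|_{\tr}\le\theta$.

Since $M$ is unital, $\sum_{|w|=\ell,\,w_j=i}g_{w,w}(M)=p_i(M)$ for every position $j$. Hence $\tr(\Pi\rho_n(M))\ge1-nk\theta$, and therefore $\tr(\Pi\rho_n(N))\ge1-2nk\theta$. The gentle measurement lemma now gives $d_n(M,N)\le6\sqrt{nk\theta}=\xi$. There are $k^{O(n)}$ statistics, and each sample takes $O(n)$ queries. Estimating all of them to within $\zeta/2$ costs $(kn/\xi)^{O(n)}$ queries.

\section{Proof of Eq.~(\ref{eq:coef})}\label{apd:coef}

Let $r=\deg P$ and fix a word $w$ of length $\ell\le r$. On $\C^{\ell+1}$ define the Hermitian contractions
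\[
Y_i=\frac12\sum_{j:\,w_j=i}\big(\ket{j-1}\bra j+\ket j\bra{j-1}\big).
\]
Among words $u$ of length $\ell$, the entry $\bra0Y_u\ket\ell$ is $2^{-\ell}$ for $u=w$ and zero otherwise. So the coefficient of $x^\ell$ in
\[
p(x)=(I\otimes\bra0)P(xY)(I\otimes\ket\ell)
\]
is $2^{-\ell}C_w$. We have $\|p(x)\|\le J$ on $[-1,1]$. By the Bernstein-Walsh inequality, $\|p(x)\|\le(1+\sqrt2)^rJ$ on the unit circle. Cauchy's estimate gives $\|C_w\|\le2^\ell(1+\sqrt2)^rJ\le5^rJ$.

\begin{thebibliography}{99}
\bibitem{Wan12} G. Wang, \emph{Property testing of quantum measurements}, arXiv:1205.0828.
\bibitem{HLM17} A. W. Harrow, C. Y.-Y. Lin and A. Montanaro, \emph{Sequential measurements, disturbance and property testing}, arXiv:1607.03236.
\bibitem{RAS24} G. Rosenthal, H. Aaronson, S. Subramanian, A. Datta and T. Gur, \emph{Quantum channel testing in average-case distance}, arXiv:2409.12566.
\bibitem{LYCE26} Z. Liu, Q. Ye, Z. Cai and J. Eisert, \emph{Exponential speedup in measurement property learning with post-measurement states}, arXiv:2602.22126.
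\bibitem{MdW16} A. Montanaro and R. de Wolf, \emph{A survey of quantum property testing}, arXiv:1310.2035.
\bibitem{NS13} I. Newman and C. Sohler, SIAM J. Comput. \textbf{42}, 1095 (2013).
\bibitem{FPS19} H. Fichtenberger, P. Peng and C. Sohler, \emph{Every testable (infinite) property of bounded-degree graphs contains an infinite hyperfinite subproperty}, arXiv:1811.02937.
\bibitem{BLM20} O. Becker, A. Lubotzky and J. Mosheiff, \emph{Testability of relations between permutations}, arXiv:2011.05234.
\bibitem{Con76} A. Connes, Ann. of Math. \textbf{104}, 73 (1976).
\bibitem{Jun07} K. Jung, \emph{Amenability, tubularity, and embeddings into $\mathcal R^\omega$}, arXiv:math/0506108.
\bibitem{Haa85} U. Haagerup, J. Funct. Anal. \textbf{62}, 160 (1985).
\bibitem{AK16} S. Arora and S. Kale, J. ACM \textbf{63}, 12 (2016).
\bibitem{LRS15} J. R. Lee, P. Raghavendra and D. Steurer, \emph{Lower bounds on the size of semidefinite programming relaxations}, Proc. STOC (2015).
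\bibitem{Pro76} C. Procesi, Adv. Math. \textbf{19}, 306 (1976).
\bibitem{CSM22} J. Cotler, T. Schuster and M. Mohseni, \emph{Information-theoretic hardness of out-of-time-order correlators}, arXiv:2208.02256.
\bibitem{AF94} R. Alicki and M. Fannes, Lett. Math. Phys. \textbf{32}, 75 (1994).
\bibitem{KV83} V. A. Kaimanovich and A. M. Vershik, Ann. Probab. \textbf{11}, 457 (1983).
\bibitem{DP22} S. Das and J. Peterson, \emph{Poisson boundaries of II$_1$ factors}, arXiv:2009.11787.
\bibitem{FK90} J. Faraut and A. Kor\'anyi, J. Funct. Anal. \textbf{88}, 64 (1990).
\bibitem{Pis14} G. Pisier, \emph{Quantum expanders and geometry of operator spaces}, arXiv:1209.2059.
\bibitem{AS04} S. Aaronson and Y. Shi, J. ACM \textbf{51}, 595 (2004).
\bibitem{Kut05} S. Kutin, Theory Comput. \textbf{1}, 29 (2005).
\bibitem{Amb05} A. Ambainis, Theory Comput. \textbf{1}, 37 (2005).
\end{thebibliography}

\end{document}
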